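\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry,times,natbib,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\GGF}{GGF}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\spr}{sp}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\An}{\mathcal{A}^{(N)}}
\newcommand{\vs}{\bm{s}}
\newcommand{\va}{\bm{a}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vq}{\bm{q}}
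\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vD}{\bm{D}}
\newcommand{\vG}{\bm{G}}
\newcommand{\vQ}{\bm{Q}}
\newcommand{\vV}{\bm{V}}
\newcommand{\one}{\bm{1}}
\newcommand{\bpi}{\bar{\pi}}
\newcommand{\ks}{\kappa_{\mathrm{sort}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Ex-Post Fair Resource Allocation in\\ Weakly Coupled Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\normalsize
We study fair resource allocation in weakly coupled Markov decision processes with $N$ identical sub-MDPs and effective horizon $H=1/(1-\gamma)$. The utilitarian reduction of Tu et al.\ (2024) shows that, if the initial distribution is permutation invariant, some utilitarian-optimal policy equalizes the \emph{expected} returns, and so is optimal for every generalized Gini function. We strengthen this reduction so that it applies to \emph{realized} returns and to arbitrary initial distributions. Our bounds are explicit, and depend on how much reward can be moved between sub-MDPs at no utilitarian cost. For almost every homogeneous restless bandit with an exact budget and all large $H$, they give, from any initial state, a policy that is exactly optimal ex ante and within $e^{-cH}$ of optimal ex post, for all Gini weights at once. On the same instances every stationary policy, including those of the earlier reduction, loses $\Omega(\sqrt H)$ ex post. The exponential rate is attained by adding a sorting step to a count-based policy, and our exponent is tight up to an absolute constant. Finally, we classify all instances with positive transition probabilities: the optimal ex-post gap is either exponentially small or $\Theta(H^{1/2-k})$ for an explicit integer $k\ge0$.
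\end{abstract}

\section{INTRODUCTION}
Maintenance crews, medical staff and communication channels are shared over time among many recipients. Weakly coupled Markov decision processes (WCMDPs) are a standard model of such systems \citep{adelman2008}, and include restless multi-armed bandits \citep{whittle1988}. \citet{tu2024} proved that fairness has no utilitarian price in a symmetric WCMDP: a permutation-invariant policy that maximizes the average return also maximizes every generalized Gini function (GGF) of the expected returns.

This guarantee has two limitations. First, it concerns averages over many runs of the system, whereas a patient or a neighborhood experiences one run. A stationary policy never compensates a recipient for bad luck, so realized returns drift apart. Second, it needs a permutation-invariant initial distribution. A planner who sees that one machine is new and another is worn is outside its scope, even if the machines are of the same model.

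We address both limitations with one observation. When two sub-MDPs in the same state receive different actions, the utilitarian objective does not depend on which one receives which. A permutation-invariant policy settles the choice by lottery. Settling it in favor of whoever is behind corrects both an unequal start and later bad luck, at no cost.

\textbf{Contributions \quad} \textit{Structurally}, we prove a reduction for all WCMDPs with identical sub-MDPs (Theorem \ref{thm:main}), which contains Theorem 3.4 of \citet{tu2024}. It gives exact ex-ante optimality from asymmetric starts under an explicit condition, and an exponential bound on the ex-post gap. A weighted form of the ex-ante statement holds for nearly identical sub-MDPs (Corollary \ref{cor:near}). \textit{Algorithmically}, we obtain a bound of the same form from a sorting rule that can be placed on top of any count-based policy, with computation polynomial in $N$ (Proposition \ref{prop:sort}). \textit{Regarding optimality}, we show that the condition and the exponent are tight up to constants (Proposition \ref{prop:tight}). We also classify the best possible ex-post rates when transitions are positive (Theorem \ref{thm:rates}), and show that almost every instance forces a gap of $\Omega(\sqrt H)$ on stationary policies (Corollary \ref{cor:generic}).

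Besides \citet{tu2024}, three studies are close to ours. \citet{tu2026} extend the reduction to major-minor systems and general concave welfare, still under symmetry and for expected returns. \citet{peng2025} optimize the welfare of realized returns in general multi-objective MDPs, in time exponential in the number of objectives, which here is $N$. \citet{blanchard2024} show that ties between agents permit an exponentially small welfare loss in repeated allocation without money. Their agents have i.i.d.\ private values, and their loss comes from incentive constraints. The idea of using ties as free transfers is due to that literature and appears already in \citet{athey2001}. Appendix \ref{app:related} discusses further work and the origins of our tools.

\section{BACKGROUND}
This section fixes the model, the welfare functions, and the two notions of fair optimality.

\textbf{Notation \quad} Throughout, $N\ge2$. For $\vv\in\R^N$, we write $\bar v$ for the mean of its entries and $\spr(\vv):=\max_nv_n-\min_nv_n$ for its \emph{spread}, which is a seminorm. A permutation $\sigma$ acts on vectors by reordering coordinates. We call $\vf$ \emph{zero-sum} if $\bar f=0$. In that case
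\begin{equation}\label{eq:zerosum}
|\ip{\vf}{\vv}|\le\tfrac12\|\vf\|_1\spr(\vv),\qquad \sum_{i<j}|f_i-f_j|\ge\tfrac N2\|\vf\|_1 .
\end{equation}
The first inequality follows by centering $\vv$ at its midrange, and the second from $\sum_j|f_i-f_j|\ge N|f_i|$.

\subsection{The Homogeneous WCMDP}
A \emph{homogeneous WCMDP} has $N$ sub-MDPs that share a state set $\cS$ of size $S$, an action set $\cA$ of size $A$, a kernel $p$, and a reward function $r$ with values in $[0,1]$. Joint actions lie in a non-empty set $\An\subseteq\cA^N$ that is closed under permutations. This covers the constraints $\sum_nd_k(a_n)\le b_k$ of \citet{tu2024}. It also covers the \emph{exact budget} of \citet{whittle1988}, where $\cA=\{0,1\}$ and $\sum_na_n=b$ with $0<b<N$. The joint kernel is $p^{(N)}(\vs'|\vs,\va)=\prod_np(s'_n|s_n,a_n)$, and the reward vector is $\vr(\vs,\va)=(r(s_n,a_n))_n$.

The initial state $\vs_0$ has an \emph{arbitrary} law $\mu$ on $\cS^N$. The WCMDP is \emph{symmetric} if $\mu$ is also permutation invariant. Policies may be randomized and history dependent. For $\gamma\in(0,1)$ and $H:=1/(1-\gamma)$, the realized return is the random vector
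\[
\vG:=\sum_{t\ge0}\gamma^t\vr(\vs_t,\va_t)\in[0,H]^N .
\]
We use a standard fact about finite discounted MDPs \citep[Chapter 3]{altman1999}: the vectors $\E_\pi\vG$ form a polytope as $\pi$ ranges over all policies, and each of them is attained by a stationary policy.

\subsection{Fairness Measures}
For a probability vector $\vw$ with $w_1\ge\dots\ge w_N$, the GGF \citep{weymark1981} is $\GGF_{\vw}[\vv]:=\sum_nw_nv_{(n)}$, where $v_{(1)}\le\dots\le v_{(N)}$. With $W_k:=w_1+\dots+w_k$, summation by parts gives
\begin{equation}\label{eq:abel}
\GGF_{\vw}[\vv]=v_{(N)}-\sum_{k<N}W_k\,(v_{(k+1)}-v_{(k)}).
\end{equation}
Hence $\bar v-\GGF_{\vw}[\vv]\ge\iota(\vw)\spr(\vv)$, where $\iota(\vw):=\min_{1\le k<N}(W_k-k/N)$ is positive unless $\vw$ is uniform.

More generally, a \emph{fairness measure} is a measurable function $\rho$ on $[0,H]^N$ with $\min_nv_n\le\rho[\vv]\le\bar v$. Every monotone, concave, permutation-invariant function with $\rho[c\one]=c$ is one. Examples are the GGFs, Nash welfare, and normalized $\alpha$-fairness.

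\subsection{The Ex-Ante and Ex-Post Problems}
The \emph{ex-ante} problem maximizes $\rho[\E_\pi\vG]$, and the \emph{ex-post} problem maximizes $\E_\pi\rho[\vG]$. Both optima are at most the utilitarian optimum $U:=\max_\pi\E_\pi\bar G$. In particular, a policy with $\E_\pi\vG=U\one$ solves the ex-ante problem for every $\rho$. The \emph{ex-post gap}
\[
\Gap_\rho(\pi):=U-\E_\pi\rho[\vG]
\]
bounds the ex-post suboptimality of $\pi$. We write $\Gap_{\vw}$ when $\rho=\GGF_{\vw}$. With the utilitarian loss $\ell(\pi):=U-\E_\pi\bar G$, we have
\begin{equation}\label{eq:gap}
\Gap_\rho(\pi)\le\ell(\pi)+\E_\pi\spr(\vG),\qquad \Gap_{\vw}(\pi)\ge\ell(\pi)+\iota(\vw)\,\E_\pi\spr(\vG).
\end{equation}

\section{EX-POST UTILITARIAN REDUCTION}\label{sec:reduction}
Section \ref{sec:capacity} measures how much reward can be redistributed for free. Section \ref{sec:main} uses this quantity to state the reduction.

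\subsection{The Transfer Capacity}\label{sec:capacity}
Let $\cA^*(\vs)$ be the set of maximizers in the Bellman equation of the utilitarian problem. We call these actions \emph{efficient}, and likewise any policy that uses only them. Efficient policies have $\ell(\pi)=0$. Homogeneity gives $\cA^*(\sigma\vs)=\sigma\cA^*(\vs)$.

Fix a \emph{base policy} $\bpi$ that is efficient, stationary, and permutation invariant, meaning $\bpi(\sigma\vs,\sigma\va)=\bpi(\vs,\va)$. The uniform distribution on $\cA^*(\vs)$ is one choice. Define the vectors
\[
\vV(\vs):=\E_{\bpi}[\vG\,|\,\vs_0=\vs],\qquad \vQ(\vs,\va):=\vr(\vs,\va)+\gamma\sum_{\vs'}p^{(N)}(\vs'|\vs,\va)\vV(\vs'),
\]
together with $\Adv(\vs,\va):=\vQ(\vs,\va)-\vV(\vs)$ and $\vV_0:=\E_\mu\vV(\vs_0)$. Permuting the arguments of $\vV$, $\vQ$ or $\Adv$ permutes their coordinates in the same way. Fix any block length $L\ge1$ and set
\[
\beta:=\gamma^L,\qquad J:=\frac1{1-\beta},\qquad B:=L+2\max_{\vs}\spr(\vV(\vs)).
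\]
Note that $H/L\le J\le H$. Since $V_i(\vs)=V_j(\vs)$ whenever $s_i=s_j$, the spread of $\vV$ is at most the largest expected time for two sub-MDPs to meet in a common state under $\bpi$.

\begin{definition}[Directed Block]
For zero-sum $\vf$, an $\vf$-directed block consists of $L$ steps played as follows. Draw $\tau$ uniformly from $\{0,\dots,L-1\}$. At step $\tau$, play a uniformly random maximizer of $\ip{\vf}{\Adv(\vs_\tau,\va)}$ over $\va\in\cA^*(\vs_\tau)$. At the other steps, follow $\bpi$.
\end{definition}

The \emph{surplus} of a block, with time counted from its start, is
\begin{equation}\label{eq:D}
\vD:=\sum_{t<L}\gamma^t\vr(\vs_t,\va_t)+\beta\vV(\vs_L)-\vV(\vs_0)=\sum_{t<L}\gamma^t\bm\delta_t,
\end{equation}
where $\bm\delta_t:=\vr(\vs_t,\va_t)+\gamma\vV(\vs_{t+1})-\vV(\vs_t)$. We always have $\spr(\vD)\le B$. Given the history and $\va_t$, the mean of $\bm\delta_t$ is $\Adv(\vs_t,\va_t)$, and this averages to zero when $\va_t$ is drawn from $\bpi$. An $\vf$-directed block started at $\vs$ therefore satisfies
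\begin{equation}\label{eq:drift}
\E\ip{\vf}{\vD}=\frac1L\sum_{\tau<L}\gamma^\tau\,\E_{\bpi}\Big[\max_{\va\in\cA^*(\vs_\tau)}\ip{\vf}{\Adv(\vs_\tau,\va)}\,\Big|\,\vs_0=\vs\Big],
\end{equation}
and each maximum is non-negative.

\begin{definition}[Transfer Capacity]
The transfer capacity $\kappa$ is the largest number such that \eqref{eq:drift} is at least $\frac\kappa2\|\vf\|_1$ for all states $\vs$ and all zero-sum $\vf$.
\end{definition}

By \eqref{eq:zerosum}, $0\le\kappa\le B$. The next lemma, proved in Appendix \ref{app:transfer}, explains the name.

\begin{lemma}[Exact Transfers]\label{lem:transfer}
Every $\vy\in\R^N$ with $\bar y=U$ and $\spr(\vy-\vV_0)\le\kappa J$ is the expected return of an efficient stationary policy.
\end{lemma}

\subsection{The Reduction Theorem}\label{sec:main}
To control realized returns, we choose the direction of each block from the rewards earned so far and the rewards still expected.

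\begin{definition}[Balancing Policy]
Let $\theta:=\kappa/(4B^2)$. At time $kL$, for $k=0,1,\dots$, the balancing policy starts an $\vf^\theta(\vz_k)$-directed block, where
\begin{equation}\label{eq:z}
\vz_k:=\beta^{-k}\sum_{t<kL}\gamma^t\vr(\vs_t,\va_t)+\vV(\vs_{kL}),\qquad f^\theta_n(\vz):=\frac2N\sum_{j=1}^N\sinh\big(\theta(z_j-z_n)\big).
\end{equation}
\end{definition}

The vector $\vf^\theta(\vz)$ is zero-sum, and it is larger in the coordinates where $\vz$ is smaller. We can now state the main result, whose proof is in Appendix \ref{app:main}.

\begin{theorem}[Ex-Post Utilitarian Reduction]\label{thm:main}
Take any homogeneous WCMDP, initial distribution $\mu$, discount factor $\gamma\in(0,1)$ and block length $L$, and let
\[
\varepsilon(\kappa):=7N^2BJ\exp\Big(-\frac{\kappa^2J}{32B^2}\Big).
\]
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{(Ex ante)} If $\spr(\vV_0)\le\kappa J$, then some efficient stationary policy has $\E\vG=U\one$. It is therefore exactly ex-ante optimal for every fairness measure.
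\item \textbf{(Ex post)} The balancing policy is efficient and has $\E\spr(\vG)\le\varepsilon(\kappa)$. Its ex-post gap is therefore at most $\varepsilon(\kappa)$ for every fairness measure.
\item \textbf{(Both at once)} If $\mu$ is permutation invariant, the balancing policy also has $\E\vG=U\one$. For general $\mu$, if $\kappa>0$ and $\spr(\vV_0)\le\kappa J/2$, then some efficient policy has both $\E\vG=U\one$ and $\E\spr(\vG)\le(3B/\kappa)\,\varepsilon(\kappa)$.
\end{enumerate}
\end{theorem}

In a symmetric WCMDP, $\vV_0=U\one$. The hypothesis of (i) then holds whatever $\kappa$ is, and the base policy itself can be used. This case is the reduction of \citet{tu2024}. If $\kappa$ stays bounded away from zero and $B$ stays bounded as $\gamma\to1$, then (i) and (iii) eventually apply to every initial distribution, and $\varepsilon(\kappa)$ is exponentially small in $H$. Section \ref{sec:rates} shows when this happens.

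The room left by Lemma \ref{lem:transfer} also absorbs differences between the sub-MDPs. Let $\mathcal M'$ be obtained by giving each sub-MDP its own kernel $p_n$ and reward $r_n$. Let $\omega$ be the supremum, over stationary policies, of the $\ell_\infty$ distance between the expected returns in the two models.

\begin{corollary}[Nearly Identical Sub-MDPs]\label{cor:near}
Suppose that $\kappa>0$ and $\spr(\vV_0)\le\kappa J/2$. Then there are a probability vector $\bm\lambda$ and a single stationary policy that, in $\mathcal M'$, maximizes both $\ip{\bm\lambda}{\E\vG}$ and $\GGF_{\vw}[\E\vG]$ for every $\vw$ with $\iota(\vw)\ge4\omega/(\kappa J)$. All these maxima are equal.
\end{corollary}

Appendix \ref{app:near} proves this. It also shows that $\omega=O(\delta H)$ when $p$ is positive and all parameters move by at most $\delta$. When $\kappa J$ has order $H$, the condition on $\vw$ is then $\iota(\vw)\ge C\delta$, with $C$ independent of $\gamma$.

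\section{COUNT-BASED SORTING}\label{sec:sorting}
A directed block optimizes over joint actions. We now replace this optimization by sorting. In this section $\bpi$ may be \emph{any} permutation-invariant stationary policy, efficient or not, and $\vV,\vQ,B$ are computed from it. For example, it may be an index policy with random tie-breaking or a learned count policy.

A \emph{class} of $\vs$ is a maximal set of sub-MDPs in the same state. If $\sigma$ permutes indices within classes, then $\vQ(\vs,\sigma\va)=\sigma\vQ(\vs,\va)$. An action therefore keeps its value when it is handed to another member of the class. Algorithm \ref{alg:sort} hands the most valuable actions to the members who are furthest behind.

\begin{algorithm}[htb]
\caption{Balancing by Sorting}\label{alg:sort}
\begin{algorithmic}
\STATE \textbf{Input:} permutation-invariant policy $\bpi$, its values $\vV$ and $\vQ$, block length $L$
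\FOR{$k=0,1,2,\dots$}
\STATE Rank the sub-MDPs by increasing $\vz_k$ from \eqref{eq:z}, breaking ties uniformly at random
\STATE Draw $\tau$ uniformly from $\{0,\dots,L-1\}$
\FOR{$t=kL,\dots,kL+L-1$}
\STATE Draw $\va\sim\bpi(\vs_t,\cdot)$
\IF{$t=kL+\tau$}
\STATE In each class, list the actions $a_n$ by decreasing $Q_n(\vs_t,\va)$, breaking ties by action label
\STATE Reassign the listed actions to the members of the class in rank order
\ENDIF
\STATE Play $\va$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $i\ne j$ belong to the same class $C$ of $\vs$, let $\vq_C:=(Q_n(\vs,\va))_{n\in C}$ and
\[
c_{ij}(\vs):=\frac N{2|C|^2}\,\E_{\va\sim\bpi(\vs,\cdot)}\|\vq_C-\bar q_C\one\|_1 .
\]
Otherwise let $c_{ij}(\vs):=0$. The capacity available to sorting is
\[
\ks:=\min_{\vs}\,\min_{i\ne j}\,\frac1L\sum_{\tau<L}\gamma^\tau\,\E_{\bpi}[c_{ij}(\vs_\tau)\,|\,\vs_0=\vs].
\]

\begin{proposition}[Sorting Guarantee]\label{prop:sort}
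For every $\mu$, Algorithm \ref{alg:sort} is feasible, has exactly the utilitarian value of $\bpi$, and satisfies $\E\spr(\vG)\le\varepsilon(\ks)$.
\end{proposition}

The proof is in Appendix \ref{app:sort}. The algorithm needs neither $\ks$ nor $\theta$, and it never enumerates joint states. Let $\vx$ count the sub-MDPs in each state. Under $\bpi$, both $(s_i,\vx)$ and $(s_i,s_j,\vx)$ are Markov chains with at most $S^2(N+1)^S$ states. The first determines $\vV$, and hence $\vQ$ and $B$. The second determines $\ks$. If $\bpi$ is given as a count policy and $S,A,L$ are fixed, all these quantities can thus be evaluated with a number of arithmetic operations polynomial in $N$.

\section{OPTIMAL RATES}\label{sec:rates}
We first show that Theorem \ref{thm:main} has the right threshold and the right exponent. All proofs for this section are in Appendix \ref{app:rates}.

\begin{proposition}[Tightness]\label{prop:tight}
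For every even $N$ and every $\eta\in(0,1/8]$, there is a two-state restless bandit that has, for $L=1$ and every $\gamma$, the parameters $B=2$ and $\eta/4\le\kappa\le\eta/2$, and the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item From some initial state, $\spr(\vV_0)=1/2$, and no policy equalizes the expected returns if $\spr(\vV_0)>2\kappa J$.
\item If $\mu$ is uniform and $\eta^2H\ge1$, every policy has $\E\spr(\vG)\ge\exp(-2^{14}\kappa^2J/B^2)$.
\end{enumerate}
\end{proposition}

Next, fix the model and let $\gamma\to1$. From now on, $c$ and $C$ denote positive constants that may depend on the model and on $\vw$, but not on $\gamma$, $\mu$ or the policy. For $\gamma$ near $1$, the sets $\cA^*(\vs)$ do not depend on $\gamma$ \citep{blackwell1962}. We take $\bpi$ uniform on them.

Suppose that the joint chain under $\bpi$ has a single recurrent class. The Laurent expansion of discounted values \citep[Section 8.2]{puterman1994} and symmetry give $\vV(\vs)=gH\one+\vh(\vs)+O(1/H)$ for a scalar $g$ and vectors $\vh(\vs)$. Hence $B$ is bounded for fixed $L$, and $\Adv=\Adv^\infty+O(1/H)$, where
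\begin{equation}\label{eq:advinf}
\Adv^\infty(\vs,\va):=\vr(\vs,\va)-g\one+\sum_{\vs'}p^{(N)}(\vs'|\vs,\va)\vh(\vs')-\vh(\vs).
\end{equation}
The utilitarian loss of a pair is $\ell(\vs,\va):=-\frac1N\sum_n\Adv_n(\vs,\va)\ge0$. It is a bounded rational function of $\gamma$ near $1$. So either it vanishes and $\va$ is efficient, or it is $\Theta(H^{-k})$ for an integer $k\ge0$, which we call the \emph{order} of the pair.

\begin{definition}[Transfer]
A pair $(\vs,\va)$ is a transfer if $\spr(\Adv^\infty(\vs,\va))>0$.
\end{definition}

\begin{theorem}[Classification of Rates]\label{thm:rates}
Fix a homogeneous WCMDP whose joint chain under $\bpi$ has a single recurrent class. The following statements hold for all $\gamma$ close enough to $1$ and all $\mu$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If some recurrent state has an efficient transfer, then some efficient policy has $\E\vG=U\one$ and $\E\spr(\vG)\le e^{-cH}$.
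\item Suppose that all entries of $p$ are positive, that no transfer is efficient, and that some efficient pair has $\spr(\vr(\vs,\va))>0$. Let $k$ be the largest order of a transfer, with $k=0$ if there is none. Then, for every non-uniform $\vw$,
\[
cH^{1/2-k}\le\inf_\pi\Gap_{\vw}(\pi)\le CH^{1/2-k}.
\]
\end{enumerate}
\end{theorem}

For positive $p$ all states are recurrent, and only one case is left. In it every efficient pair pays all sub-MDPs equally, so every efficient policy has gap zero.

For generic instances, the case can be read off the optimal count policy. Say that $\bpi$ \emph{splits} if it sometimes gives different actions to two sub-MDPs in the same state.

\begin{corollary}[Generic Dichotomy]\label{cor:generic}
Fix $N$, $S\ge2$, $A$ and $\An$. For Lebesgue-almost every $(p,r)$, every non-uniform $\vw$ and all $\gamma$ close enough to $1$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
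\item Every stationary policy has $\Gap_{\vw}\ge c\sqrt H$.
\item If $\bpi$ splits, the conclusion of Theorem \ref{thm:rates}(i) holds. Moreover, Algorithm \ref{alg:sort} with $L=2$ has $\Gap_\rho\le e^{-cH}$ for every $\rho$.
\item If $\bpi$ does not split, then $\inf_\pi\Gap_{\vw}(\pi)=\Theta(\sqrt H)$, and from some initial state no policy has $\E\vG=U\one$.
\end{enumerate}
\end{corollary}

Under an exact budget, $\bpi$ must split at any joint state whose coordinates are all equal. Almost every restless bandit with an exact budget is therefore in case (ii). There, sorting reduces the ex-post gap from order $\sqrt H$ to $e^{-cH}$.

\section{CONCLUSION}
We extended the utilitarian reduction from expected to realized returns, and from symmetric to arbitrary initial distributions. Generically, both extensions hold for large $H$ exactly when the optimal policy sometimes treats two sub-MDPs in the same state differently. The ex-post guarantee uses one running total per sub-MDP, and no stationary policy can match it. Our bounds have limits: $\varepsilon(\kappa)$ is informative only when $\kappa^2J/B^2$ exceeds a logarithmic term, the classification keeps $N$ fixed, and its lower bounds assume positive transitions. Ex-post rates for heterogeneous sub-MDPs are not addressed here.

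\newpage
\appendix
\section{RELATED WORK}\label{app:related}

\textbf{Fairness of expected returns \quad} \citet{siddique2020} study the GGF of expected returns in multi-objective MDPs. \citet{cousins2024} show that welfare-optimal policies depend on the initial state in general. The reductions of \citet{tu2024,tu2026} avoid this dependence through symmetry. Results on large WCMDPs, such as \citet{zhang2025} and \citet{hong2026}, bound the utilitarian gap as $N$ grows. Our guarantees concern how the optimal total is divided at a given $N$.

\textbf{Fairness of realized returns \quad} The ex-ante and ex-post criteria are also called scalarized expected return and expected scalarized return \citep{roijers2013}. \citet{fan2022} and \citet{peng2025} study the second criterion and observe that policies must depend on accumulated rewards. Corollary \ref{cor:generic}(i) quantifies this need in our model. Asking for both kinds of fairness at once follows \citet{aziz2024}. In online fair division, \citet{zeng2020} keep efficiency while balancing the bundles of agents who are tied.

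\textbf{Transfers without money \quad} The rescaled balance $\vz_k$ evolves like a promised utility \citep{abreu1990}. \citet{athey2001} use ties in costs to repay favors efficiently. \citet{blanchard2024} obtain, in unnormalized units, losses of order $\sqrt H$ for generic discrete values and $O(e^{-c\sqrt H})$ under suitable ties. Our dichotomy resembles theirs, but the problems differ and we do not use their results.

\textbf{Balancing by potentials \quad} Steering a vector payoff against its current imbalance goes back to \citet{blackwell1956}. Exponential drift bounds are due to \citet{hajek1982}. Two-sided and pairwise exponential potentials are used by \citet{peres2015} and \citet{benade2018}. Lemma \ref{lem:balance} adapts these tools to the outward drift caused by discounting.

\section{PROOFS OF SECTION \ref{sec:reduction}}
We prove the transfer lemma, then a drift lemma that does not refer to the WCMDP, and then the theorem and its corollary. Let $\vD_k$ be the surplus of block $k$. Under any policy, \eqref{eq:D} and \eqref{eq:z} give
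\begin{equation}\label{eq:rec}
\vz_{k+1}=\frac{\vz_k+\vD_k}\beta,\qquad \vG=\lim_k\beta^k\vz_k=\vV(\vs_0)+\sum_{k\ge0}\beta^k\vD_k=\vV(\vs_0)+\sum_{t\ge0}\gamma^t\bm\delta_t .
\end{equation}

\subsection{Proof of Lemma \ref{lem:transfer}}\label{app:transfer}
Restrict the MDP to efficient actions. Its expected returns form a polytope $Y$ inside the hyperplane $\{\bar v=U\}$, and every point of $Y$ is attained by a stationary policy.

Suppose that $\vy\notin Y$. Then some $\vf$ satisfies $\ip{\vf}{\vy}>\max_{\vv\in Y}\ip{\vf}{\vv}$. Since $\vy$ lies in the same hyperplane, we may take $\vf$ zero-sum. The policy that directs every block by $\vf$ is efficient. By \eqref{eq:rec}, the definition of $\kappa$, and \eqref{eq:zerosum}, it satisfies
\[
\ip{\vf}{\E\vG-\vV_0}\ge\tfrac12\kappa J\|\vf\|_1\ge\ip{\vf}{\vy-\vV_0},
\]
which is a contradiction. \hfill$\square$

\subsection{A Discounted Balancing Lemma}
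\begin{lemma}\label{lem:balance}
Let $\beta\in(0,1)$ and $J=1/(1-\beta)$. Let $0<\kappa\le B$ be any numbers with $\kappa J\ge10B$, and put $\theta=\kappa/(4B^2)$. Let $(\vz_k)$ be adapted to a filtration $(\mathcal F_k)$, with $\spr(\vz_0)\le\kappa J/8$, $\vz_{k+1}=(\vz_k+\vD_k)/\beta$ and $\spr(\vD_k)\le B$. Let $T$ be the first $k$ such that $\spr(\vz_k)>R:=\beta\kappa J/4-B$. Assume that
\begin{equation}\label{eq:hyp}
\E\big[\ip{\vf^\theta(\vz_k)}{\vD_k}\,\big|\,\mathcal F_k\big]\ge\tfrac\kappa2\|\vf^\theta(\vz_k)\|_1\quad\text{on }\{k<T\}.
\end{equation}
Then, with $\beta^\infty:=0$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\spr(\vz_T)\le\kappa J/4$ on $\{T<\infty\}$;
\item $\E\beta^T\le5N^2\exp(-\kappa^2J/(32B^2))$;
\item if $\beta^k\vz_k\to\vG$, then $\spr(\vG)\le\frac54BJ\beta^T$.
\end{enumerate}
\end{lemma}

\textbf{Proof.} (a) Since $\beta J=J-1$, we have $R\ge\kappa J/4-5B/4\ge\kappa J/8$, so $T\ge1$. For $k<T$,
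\begin{equation}\label{eq:over}
\spr(\vz_{k+1})\le(R+B)/\beta=\kappa J/4 .
\end{equation}

(b) Put $\alpha:=\kappa^2/(16B^2)=\theta^2B^2=\theta\kappa/4$. Then $\alpha\le1/16$ and $\theta B\le1/4$. Define
\[
\Phi(\vz):=\frac1{N^2}\sum_{i,j}e^{\theta(z_i-z_j)} .
\]
Write $f^\theta_n(\vz)=u_n-v_n$, with $u_n=\frac1N\sum_je^{\theta(z_j-z_n)}$ and $v_n=\frac1N\sum_je^{\theta(z_n-z_j)}$. Both $(u_n)$ and $(v_n)$ have mean $\Phi(\vz)$, and $u_nv_n=\Phi(\vz)$ for each $n$. As $|u-v|\ge u+v-2\sqrt{uv}$ for $u,v\ge0$,
\begin{equation}\label{eq:grad}
\tfrac1N\|\vf^\theta(\vz)\|_1\ge2\Phi(\vz)-2\sqrt{\Phi(\vz)}\ge\Phi(\vz)-1 .
\end{equation}
The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
\[
\Phi(\vz_k+\vD_k)\le(1+\alpha)\Phi(\vz_k)-\tfrac\theta N\ip{\vf^\theta(\vz_k)}{\vD_k}.
\]
On $\{k<T\}$, we combine this with \eqref{eq:hyp} and \eqref{eq:grad} to obtain
\[
\E[\Phi(\vz_k+\vD_k)\,|\,\mathcal F_k]\le(1+\alpha)\Phi(\vz_k)-2\alpha(\Phi(\vz_k)-1)=(1-\alpha)\Phi(\vz_k)+2\alpha .
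\]
Next, $\vz_{k+1}=(\vz_k+\vD_k)+(1-\beta)\vz_{k+1}$. By \eqref{eq:over}, the last term raises each exponent in $\Phi$ by at most $\theta(1-\beta)\kappa J/4=\alpha$. Hence, on $\{k<T\}$,
\[
\E[\Phi(\vz_{k+1})\,|\,\mathcal F_k]\le e^\alpha\big((1-\alpha)\Phi(\vz_k)+2\alpha\big)\le\Phi(\vz_k)+3\alpha .
\]
Since $\Phi(\vz_0)\le e^{\alpha J/2}$, it follows that $\E\Phi(\vz_{k\wedge T})\le e^{\alpha J/2}+3\alpha k$. On $\{T<\infty\}$ we have $\Phi(\vz_T)\ge N^{-2}e^{\theta R}$, and $\theta R=\alpha J-\alpha-\theta B\ge\alpha J-5/16$. Markov's inequality yields
\[
\Prob(T\le k)\le e^{5/16}N^2e^{-\alpha J}\big(e^{\alpha J/2}+3\alpha k\big).
\]
Now use $\E\beta^T=(1-\beta)\sum_k\beta^k\Prob(T\le k)$, together with $(1-\beta)\sum_kk\beta^k\le J$ and $3\alpha J\le(6/e)e^{\alpha J/2}$. This gives
\[
\E\beta^T\le e^{5/16}(1+6/e)N^2e^{-\alpha J/2}\le5N^2e^{-\alpha J/2}.
\]

(c) If $T=\infty$, then $\spr(\beta^k\vz_k)\le\beta^kR\to0$. Otherwise $\vG=\beta^T(\vz_T+\sum_{j\ge0}\beta^j\vD_{T+j})$, and (a) gives $\spr(\vG)\le\beta^T(\kappa J/4+BJ)$. \hfill$\square$

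\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
(i) Apply Lemma \ref{lem:transfer} to $\vy=U\one$.

(ii) The balancing policy uses only efficient actions. If $\kappa J<10B$, then $\kappa^2J/(32B^2)\le10/32$, so $\varepsilon(\kappa)\ge BJ\ge H$ and the bound is trivial. Otherwise $\spr(\vz_0)\le B/2\le\kappa J/8$, and \eqref{eq:hyp} holds by the definition of $\kappa$. By \eqref{eq:rec}, Lemma \ref{lem:balance}(b,c) applies and gives $\E\spr(\vG)\le\varepsilon(\kappa)$. The bound on the gap follows from \eqref{eq:gap}.

(iii) Permuting a history permutes $\vz_k$, the direction $\vf^\theta(\vz_k)$, and the law of the next action in the same way. If $\mu$ is permutation invariant, then so is the law of $\vG$. Its coordinates have equal means, and these equal $U$ by efficiency.

For general $\mu$, let $\bm\zeta:=\E\vG-U\one$ under the balancing policy. This vector is zero-sum, and $\spr(\bm\zeta)\le\varepsilon(\kappa)$. If $\bm\zeta=\bm0$, we are done. Otherwise, Lemma \ref{lem:transfer} provides an efficient policy with expected return
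\[
\vy=U\one-\frac{\kappa J}2\,\frac{\bm\zeta}{\spr(\bm\zeta)},
\]
because $\spr(\vy-\vV_0)\le\kappa J$. At time $0$, select this policy with probability $q:=\spr(\bm\zeta)/(\spr(\bm\zeta)+\kappa J/2)$, and select the balancing policy otherwise. The mixture has $\E\vG=U\one$. Since $q\le2\varepsilon(\kappa)/(\kappa J)$ and $H\le BJ$, it also has $\E\spr(\vG)\le\varepsilon(\kappa)+qH\le(3B/\kappa)\varepsilon(\kappa)$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:near}}\label{app:near}
Let $Y'$ be the polytope of expected returns in $\mathcal M'$. Let $\vv^*\in Y'$ maximize $\min_nv_n$, with value $m$. Then $m\le U+\omega$. By the minimax theorem, some probability vector $\bm\lambda$ satisfies $\max_{\vv\in Y'}\ip{\bm\lambda}{\vv}=m$, and $\vv^*$ attains this maximum.

Let $I$ be a set of $k$ indices, $1\le k<N$, with indicator vector $\one_I$. By Lemma \ref{lem:transfer}, some stationary policy has expected return $U\one+\frac{\kappa J}2(\one_I-\frac kN\one)$ in the homogeneous model. Running this policy in $\mathcal M'$ shows that
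\[
U+\tfrac{\kappa J}2\big(\ip{\bm\lambda}{\one_I}-\tfrac kN\big)-\omega\le m\le U+\omega .
\]
Thus $\ip{\bm\lambda}{\one_I}\le k/N+4\omega/(\kappa J)\le W_k$. Formula \eqref{eq:abel} also expresses $\ip{\bm\lambda}{\vv}$, once $W_k$ is replaced by the $\bm\lambda$-weight of the $k$ smallest coordinates of $\vv$. Therefore, for all $\vv\in Y'$,
\[
\GGF_{\vw}[\vv]\le\ip{\bm\lambda}{\vv}\le m\le\GGF_{\vw}[\vv^*].
\]
Any stationary policy with expected return $\vv^*$ has the required properties. \hfill$\square$

We now bound $\omega$ for positive $p$. Let $p_0>0$ be the smallest joint transition probability, and let $\osc$ denote the maximum minus the minimum over joint states. Take a stationary policy with transition matrix $P$, a scalar reward $u$, and value $F=u+\gamma PF$. Since $\osc(PF)\le(1-p_0)\osc(F)$,
\begin{equation}\label{eq:osc}
\osc(F)\le\osc(u)/p_0 .
\end{equation}
With primes for $\mathcal M'$, we have $F'-F=(I-\gamma P')^{-1}(u'-u+\gamma(P'-P)F)$. The rows of $P'-P$ sum to zero and have $\ell_1$ norm $O(\delta)$. Hence $\omega=O(\delta H)$.

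\section{PROOFS OF SECTION \ref{sec:sorting}}\label{app:sort}
We begin with a quantitative rearrangement inequality.

\begin{lemma}\label{lem:sort}
If $f_1\ge\dots\ge f_m$ and $q_1\ge\dots\ge q_m$, then
\[
\sum_{n=1}^mf_n(q_n-\bar q)\ge\frac{\|\vq-\bar q\one\|_1}{2m^2}\sum_{i<j}|f_i-f_j| .
\]
\end{lemma}

\textbf{Proof.} The sequence $t_k:=\sum_{n\le k}(q_n-\bar q)$ is concave, vanishes at $0$ and $m$, and has maximum $t^*=\frac12\|\vq-\bar q\one\|_1$. Hence $t_k\ge t^*\min(k,m-k)/m\ge t^*k(m-k)/m^2$. The left side of the claim equals $\sum_{k<m}(f_k-f_{k+1})t_k$, while $\sum_{i<j}|f_i-f_j|=\sum_{k<m}(f_k-f_{k+1})k(m-k)$. \hfill$\square$

\medskip
\textbf{Proof of Proposition \ref{prop:sort}.} Sorting replaces $\va$ by $\va'=\sigma\va$, where $\sigma$ fixes the current state $\vs$. So $\va'$ is feasible, and $\vQ(\vs,\va')$ has the same mean as $\vQ(\vs,\va)$. Thus $\E\bar\delta_t=0$ for every $t$, and \eqref{eq:rec} gives $\E\bar G=\bar V_0$.

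Let $\vf=\vf^\theta(\vz_k)$, with $\theta=\ks/(4B^2)$. Within each class, $\vf$ and $\vQ(\vs,\va')$ are ordered alike. Also, $\vV(\vs)$ is constant on each class $C$, so $V_n(\vs)=\E\bar q_C$ for $n\in C$. Applying Lemma \ref{lem:sort} in each class, the sorting step at state $\vs$ satisfies
\[
\E\ip{\vf}{\Adv(\vs,\va')}=\sum_C\E\sum_{n\in C}f_n\big(Q_n(\vs,\va')-\bar q_C\big)\ge\frac1N\sum_{i<j}c_{ij}(\vs)|f_i-f_j| .
\]
All other steps of the block follow $\bpi$. Averaging over $\tau$ as in \eqref{eq:drift} and using \eqref{eq:zerosum}, we get
\[
\E[\ip{\vf}{\vD_k}\,|\,\mathcal F_k]\ge\frac{\ks}N\sum_{i<j}|f_i-f_j|\ge\frac{\ks}2\|\vf\|_1 .
\]
The same computation applies to any zero-sum $\vf$ that is non-increasing in rank, so $\ks\le B$ by \eqref{eq:zerosum}. The proof of Theorem \ref{thm:main}(ii) now gives $\E\spr(\vG)\le\varepsilon(\ks)$. \hfill$\square$

\section{PROOFS OF SECTION \ref{sec:rates}}\label{app:rates}

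\subsection{Proof of Proposition \ref{prop:tight}}
Let $\cS=\cA=\{0,1\}$ and $r(s,a)=(s+\eta a)/2$. Let every next state be uniform, and allow at most $N/2$ activations. The efficient actions activate exactly $N/2$ sub-MDPs. For the uniform base policy, $V_n(\vs)$ equals $s_n/2$ plus a constant, so $B=2$. Also $\Adv(\vs,\va)=\frac\eta2(\va-\frac12\one)$.

The $N/2$ largest entries of a zero-sum $\vf$ have a sum between $\|\vf\|_1/4$ and $\|\vf\|_1/2$. Indeed, this sum is the same for $\vf$ and $-\vf$, so we may assume that at least half of the entries are non-negative. The top half then carries between half and all of the positive mass. Hence $\eta/4\le\kappa\le\eta/2$.

Let $X:=\sum_t\gamma^t(s_{t,1}-s_{t,2})$. Its law does not depend on the policy, and always $G_1-G_2\ge(X-\eta H)/2$.

(i) Start with $s_{0,1}=1$ and $s_{0,2}=0$. Then $\spr(\vV_0)=1/2$ and $\E X=1$. If $2\kappa J<1/2$, then $\eta H\le4\kappa J<1$, so $\E G_1>\E G_2$.

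(ii) Let $\mathcal E:=\{X\ge2\eta H\}$, so that $\E\spr(\vG)\ge\frac12\eta H\,\Prob(\mathcal E)$. Define $\Prob'$ by changing the means of $s_{t,1}$ and $s_{t,2}$ to $\frac12+4\eta$ and $\frac12-4\eta$ for $t<\lceil H\rceil$. Under $\Prob'$, the mean of $X$ is at least $8(1-1/e)\eta H\ge5\eta H$, and its variance is at most $H/2$. Chebyshev's inequality gives $\Prob'(\mathcal E)\ge1/2$.

The likelihood ratio has second moment $(1+64\eta^2)^{2\lceil H\rceil}\le e^{256\eta^2H}$ under $\Prob$. By Cauchy--Schwarz, $\Prob(\mathcal E)\ge\frac14e^{-256\eta^2H}$. Finally, $\eta H\ge1/\eta\ge8$ and $256\eta^2H\le2^{14}\kappa^2J/B^2$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:rates}}
We need one fact about martingales.

\begin{lemma}\label{lem:mart}
Let $\gamma\ge1/2$, and let $(\xi_t)_{t\ge0}$ be martingale differences with $|\xi_t|\le C$, and with $\E\xi_t^2\ge c$ for $t\ge1$. Then $M:=\sum_t\gamma^t\xi_t$ satisfies $\E|M|\ge c'\sqrt H$, where $c'>0$ depends only on $c$ and $C$.
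\end{lemma}

\textbf{Proof.} Orthogonality gives $\E M^2\ge cH/8$. Azuma's inequality gives $\E M^4=O(C^4H^2)$. By H\"older's inequality, $\E|M|\ge(\E M^2)^{3/2}(\E M^4)^{-1/2}$. \hfill$\square$

\medskip
Taking means in \eqref{eq:rec} shows that every policy satisfies
\begin{equation}\label{eq:loss}
\ell(\pi)=\E_\pi\sum_t\gamma^t\ell(\vs_t,\va_t).
\end{equation}
Symmetry turns a single transfer $(\vs^*,\va^*)$ into control in every direction. Indeed, apply Lemma \ref{lem:sort} with $m=N$, followed by \eqref{eq:zerosum}. For every zero-sum $\vf$ and $\gamma$ near $1$, we obtain
\begin{equation}\label{eq:alldir}
\max_\sigma\ip{\vf}{\Adv(\sigma\vs^*,\sigma\va^*)}\ge\frac{\spr(\Adv(\vs^*,\va^*))}{4N}\|\vf\|_1\ge c\|\vf\|_1 .
\end{equation}

\textbf{Part (i).} Let $(\vs^*,\va^*)$ be an efficient transfer with $\vs^*$ recurrent, and let $L=S^N$. The recurrent class is unique, so it is closed under permutations. From any state, each $\sigma\vs^*$ is therefore visited at some time $\tau<L$ with a positive probability that does not depend on $\gamma$. All terms in \eqref{eq:drift} are non-negative, so \eqref{eq:alldir} gives $\kappa\ge c$. Moreover $\spr(\vV_0)\le B\le C$ and $J\ge H/L$. For $\gamma$ near $1$, Theorem \ref{thm:main}(iii) applies and gives the claim.

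\medskip
\textbf{Part (ii), lower bound.} We first show that $h_1-h_2$ is not a constant function. If it were, it would be zero, because it vanishes when $s_1=s_2$. By symmetry, every $\vh(\vs)$ would then have spread zero. By \eqref{eq:advinf}, an efficient pair with $\spr(\vr(\vs,\va))>0$ would be a transfer, contrary to the assumptions.

Take any policy $\pi$. By \eqref{eq:rec},
\[
G_1-G_2=(V_1-V_2)(\vs_0)+\sum_t\gamma^t(\Adv_1-\Adv_2)(\vs_t,\va_t)+\sum_t\gamma^t\xi_t,
\]
where $\xi_t$ is $\gamma(V_1-V_2)(\vs_{t+1})$ minus its conditional mean given the history and $\va_t$. The function $V_1-V_2$ converges to the non-constant function $h_1-h_2$, and every next state has probability at least $p_0$. So the $\xi_t$ satisfy the hypotheses of Lemma \ref{lem:mart}.

Every transfer has $\ell(\vs,\va)\ge cH^{-k}$ and bounded $\Adv(\vs,\va)$. Every other pair has $\spr(\Adv(\vs,\va))\le C/H$. Thus all pairs satisfy
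\[
\spr(\Adv(\vs,\va))\le CH^k\ell(\vs,\va)+C/H .
\]
Together with \eqref{eq:loss}, this gives $\E_\pi\spr(\vG)\ge c\sqrt H-C-CH^k\ell(\pi)$. By \eqref{eq:gap},
\[
c\sqrt H-C\le\E_\pi\spr(\vG)+CH^k\ell(\pi)\le C'H^k\Gap_{\vw}(\pi),
\]
which proves the lower bound.

\medskip
\textbf{Part (ii), upper bound.} Under $\bpi$, each $G_i-G_j$ is a bounded term plus a discounted sum of bounded martingale differences. Hence $\E_{\bpi}\spr(\vG)\le C\sqrt H$, which settles the case $k=0$.

For $k\ge1$, let $(\vs^*,\va^*)$ be a transfer of order $k$, and let $L=2$. Define an \emph{enlarged} directed block by also allowing the action $\sigma\va^*$ at the state $\sigma\vs^*$ in the maximization, for every $\sigma$. By \eqref{eq:alldir} and the positivity of $p$, such a block has $\E\ip{\vf}{\vD}\ge\frac12\kappa_*\|\vf\|_1$ for a constant $\kappa_*\in(0,1]$. It uses at most one inefficient action, whose loss is at most $CH^{-k}$.

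We use these blocks rarely at first, and more often as the imbalance grows. Let $m^*:=\lfloor\log_2\sqrt J\rfloor$ and $\eta_m:=2^{m-m^*}$ for $m=0,\dots,m^*$, so that
\[
2^m\le\eta_m\sqrt J\le2^{m+1}.
\]
The policy runs in phases $m=0,\dots,m^*$. Phase $m$ uses the values of $\theta$ and $R$ that Lemma \ref{lem:balance} assigns to $\kappa_m:=\eta_m\kappa_*$. Each block $j$ of the phase is an enlarged $\vf^\theta(\vz_j)$-directed block with probability $\eta_m$, and follows $\bpi$ otherwise. So \eqref{eq:hyp} holds with $\kappa_m$. The phase starts at block $T_{m-1}$, where $T_{-1}:=0$, and ends at the first later index $T_m$ with $\spr(\vz_{T_m})>R$. After the last phase, the policy follows $\bpi$.

For $\gamma$ near $1$, we have $\kappa_mJ\ge\kappa_*\sqrt J\ge10B$. Phase $0$ starts with spread at most $B/2\le\kappa_0J/8$. By Lemma \ref{lem:balance}(a), phase $m$ ends with spread at most $\kappa_mJ/4=\kappa_{m+1}J/8$. The lemma therefore applies to each phase, conditionally on its start, and gives $\E\beta^{T_m}\le5N^2e^{-c4^m}$. By \eqref{eq:loss},
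\[
\ell(\pi)\le CH^{-k}\sum_{m=0}^{m^*}\eta_mJ\,\E\beta^{T_{m-1}}\le CH^{-k}\sqrt J\Big(2+\sum_{m\ge1}2^{m+1}\cdot5N^2e^{-c4^{m-1}}\Big)\le C'H^{1/2-k}.
\]
If some phase never ends, then $\spr(\vG)=0$. Otherwise Lemma \ref{lem:balance}(c) applies to the last phase. In both cases $\spr(\vG)\le\frac54BJ\beta^{T_{m^*}}$. Since $4^{m^*}\ge J/4$, the expected spread is exponentially small in $H$. The upper bound follows from \eqref{eq:gap}. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:generic}}
Outside a null set, $p$ is positive and the numbers $r(s,a)$ are distinct. Let $\delta>0$ be the smallest distance between two of them.

\medskip
\textbf{Part (i).} Fix a stationary policy and condition on $\vs_0$. Let $X:=G_1-G_2$ and $F(\vs):=\E[X\,|\,\vs_0=\vs]$. By \eqref{eq:gap}, it suffices to show that $\E|X|\ge c\sqrt H$. This is immediate if $|F(\vs_0)|\ge\sqrt H$.

Otherwise, \eqref{eq:osc} gives $\osc(F)\le2/p_0$, and so $(1-\gamma)\|F\|_\infty\le\delta/4$ for $\gamma$ near $1$, uniformly in the policy. We have $X-\E X=\sum_t\gamma^t\xi_t$, with the bounded martingale differences
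\[
\xi_t=r(s_{t,1},a_{t,1})-r(s_{t,2},a_{t,2})+\gamma F(\vs_{t+1})-F(\vs_t).
\]
If $\osc(F)\ge\delta/4$, then the variance of $\xi_t$ given $(\vs_t,\va_t)$ is at least $c$, because every next state has probability at least $p_0$. If $\osc(F)<\delta/4$, then $|\xi_t|\ge\delta/2$ whenever $s_{t,1}\ne s_{t,2}$, and this event has probability at least $p_0$ for $t\ge1$. In both cases Lemma \ref{lem:mart} applies, and $\E|X|\ge\frac12\E|X-\E X|\ge c\sqrt H$.

\medskip
\textbf{A further null set.} Call two actions \emph{equivalent at $\vs$} if they differ by a permutation that fixes $\vs$. This means that they have the same state-action counts. A \emph{count rule} $u$ selects one equivalence class at each state, consistently under permutations. Let $\pi_u$ play uniformly from the selected class. There are finitely many count rules.

For each $u$, define $\Adv^{\infty,u}$ by \eqref{eq:advinf}, with $\pi_u$ in place of $\bpi$. Its entries are rational functions of $(p,r)$ on the set where $p$ is positive. When every $p(\cdot|s,a)$ is uniform,
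\[
\Adv^{\infty,u}(\vs,\va)=\vr(\vs,\va)-\E_{\va'\sim\pi_u(\vs,\cdot)}\vr(\vs,\va').
\]
The subtracted vector is constant on each class of $\vs$. Hence none of the following rational functions is identically zero:
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item $\sum_n\big(\Adv^{\infty,u}_n(\vs,\va)-\Adv^{\infty,u}_n(\vs,\va')\big)$, where $\va$ and $\va'$ are inequivalent at $\vs$;
\item $\Adv^{\infty,u}_i(\vs,\va)-\Adv^{\infty,u}_j(\vs,\va)$, where $s_i=s_j$ and $a_i\ne a_j$.
\end{enumerate}
Discard the null set on which one of them vanishes.

Each $\cA^*(\vs)$ is a union of equivalence classes, so some count rule $u$ is efficient. For this rule, the mean of $\Adv^{\infty,u}(\vs,\va)$ is the limit of $-\ell(\vs,\va)$. By (G1), every action outside the selected class is inefficient and has order $0$. In particular, $\bpi=\pi_u$.

\medskip
\textbf{Part (ii).} If $\bpi$ splits at $(\vs,\va)$, then this pair is an efficient transfer by (G2), and Theorem \ref{thm:rates}(i) applies. Also, (G2) gives $c_{ij}(\vs)\ge c$ for the two split indices. By symmetry, every pair of indices has such a state, and it is reached in one step with probability at least $p_0$. Hence $\ks\ge c$ for $L=2$. Proposition \ref{prop:sort} and \eqref{eq:gap} give the bound for Algorithm \ref{alg:sort}.

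\medskip
\textbf{Part (iii).} If $\bpi$ does not split, then each $\cA^*(\vs)$ is a single action. Its advantage is zero, so no transfer is efficient. Its reward vector has positive spread whenever $s_1\ne s_2$. Theorem \ref{thm:rates}(ii) applies with $k=0$.

Finally, some state $\vs$ has $\spr(\vV(\vs))>0$, since otherwise the Bellman equation of $\bpi$ would force all its reward vectors to have spread zero. By \eqref{eq:loss}, a policy with $\E\bar G=U$ plays only efficient actions almost surely, so it coincides with $\bpi$. Started at $\vs$, it has $\E\vG=\vV(\vs)\ne U\one$. \hfill$\square$

\end{document}
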